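# A Short Proof of the Dynamic Programming Theorem for the Conditional Value-at-Risk of a Maximum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract—** Chapman, Fauß, and Smith showed that the optimal Conditional Value-at-Risk (CVaR) of a maximum cost is determined by a family of dynamic programs, one for each value of a dual parameter. Their setting is a finite-horizon Markov decision process on Borel spaces with a compact control space, bounded continuous costs, continuous dynamics, and weakly continuous disturbance kernels. We give a short, self-contained proof of their theorem under the same assumptions. The dual parameter can be absorbed into the initial value of the running maximum, so the family reduces to one dynamic program. An elementary lemma about minimizing over a compact set then supplies all of the required continuity and measurability, and no selection theorem is invoked. The proof also shows that the value functions are continuous, that the risk-averse safe sets are closed, and that one sequence of control laws, suitably initialized, is optimal at every risk level among all history-dependent policies.

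**Index Terms—** Conditional Value-at-Risk, Dynamic programming, Markov decision processes, Measurable selection, Safety analysis.

## I. Introduction

The safety of a stochastic system depends on how often it leaves a desired region and on how far it goes when it does. Chapman, Fauß, and Smith [1] capture both aspects with the problem

$$
\mathcal J_\alpha^*(\mathbf x):=\inf_{\pi\in\Pi}\mathrm{CVaR}^\pi_{\alpha,\mathbf x}(Y),\qquad Y:=\max\{c_0(X_0,U_0),\dots,c_{N-1}(X_{N-1},U_{N-1}),c_N(X_N)\}. \tag{1}
$$

Here $X_t$ and $U_t$ are the states and controls of a Markov decision process (MDP) that starts at $\mathbf x$ and follows a policy $\pi$. The CVaR averages $Y$ over the worst fraction $\alpha$ of outcomes. The sublevel sets of $\mathcal J^*_\alpha$ are called *risk-averse safe sets*.

The main theorem of [1], its Theorem 2, solves (1) by dynamic programming (DP) under Assumption 1 below. The state is augmented with the running maximum $z$ of the costs, and a separate recursion is solved for each value of the dual parameter $s$ in the definition of the CVaR. This paper gives a simpler proof of that theorem. We first explain the two ideas behind it and then relate them to earlier work.

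### A. Relevance of the Maximum Structure

Write $y\vee s:=\max\{y,s\}$. The dual parameter enters the CVaR through

$$
\max\{Y-s,0\}=(Y\vee s)-s.
$$

Since $Y$ is itself a maximum, $s$ acts as one more cost, incurred before time zero. A running maximum can store this cost, so $s$ and $z$ need not be separate variables. It is enough to solve the risk-neutral problem of minimizing an expected maximum and to read its value function at $z=s$.

### B. Relevance of Compactness

Three analytic questions remain. Does integration against the disturbance kernel preserve regularity? Can a minimizing control be chosen measurably? Is the infimum over $s$ attained? With continuous data, each reduces to minimizing a continuous function over a compact set. The sets are, respectively, a convergent sequence together with its limit, the control space, and the range of the costs. One lemma therefore answers all three.

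### C. Related Literature

The problem (1) was approximated in [2], solved in [1], and extended to an infinite horizon in [3]. Both [1] and [3] keep $s$ as a parameter of the recursion, although [3] allows an arbitrary initial value of $z$. The proof in [1] introduces conditional expectations of costs-to-go and compares them with the DP iterates. It propagates lower semi-continuity by monotone approximation, and it imports an integration theorem and a selection theorem [4, Props. 7.30 and 7.33].

The shortest route that we know from existing results is to regard $\max\{Y-s,0\}$ as a terminal cost on the augmented space, as in the recent work [5], and to apply the general theory of semi-continuous MDPs [4], [6] for each $s$. That route still depends on integration and selection theorems, and it needs an additional argument for the minimization over $s$.

Several ideas that we use are due to others. For *cumulative* costs, Bäuerle and Ott [7] made the dual parameter the initial value of an extra state; see [8] for a recent development. Our reduction is the counterpart of their device for maximum costs. Recursions for an expected maximum with an auxiliary variable appear in [9], [10]. The statements of our two lemmas are classical [4, Props. 7.30, 7.32, and 7.33]. The first proof uses the familiar device of lexicographic tie-breaking, encoded by the characteristic function of a sequence of sets [11]. The second follows the pattern of Fatou's lemma; compare [12]. The optimality step is the usual verification argument.

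*Contributions.* We prove [1, Th. 2] in full (Theorem 2), together with the characterization of safe sets that follows from it (Corollary 1), under the assumptions of [1]. The contribution is the identity (9), which we have not found in the literature on (1), and the short argument built around it. Beyond elementary facts about metric spaces and integrals, we use only the Ionescu-Tulcea Theorem, which is needed to state the problem. Table I compares the two proofs.

**Table I. Steps of the two proofs**

| Step | Proof in [1] | This paper |
|---|---|---|
| Recursions to analyze | One for each $s$ | One |
| Selection of controls | Cited theorem | Lemma 1 |
| Regularity under integration | Cited theorem and monotone approximation | Lemma 2, deduced from Lemma 1 |
| Optimality | Theorem on conditional costs-to-go, then two inductions | One inequality, (11) |
| Continuity in $s$ | Separate Lipschitz estimate | Read off from (9) |

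*Notation.* We set $\mathbb T:=\{0,\dots,N-1\}$ and $\mathbb T_N:=\mathbb T\cup\{N\}$. The indicator of a set $B$ is $I_B$, and the unit mass at $u$ is $\delta_u$. A stochastic kernel $p$ is *continuous* if $m\mapsto\int\varphi(w)\,p(\mathrm dw|m)$ is continuous for every bounded continuous $\varphi$. We abbreviate lower semi-continuous by l.s.c. and almost surely by a.s.

## II. Control System Model

The model is that of [1]. Fix a horizon $N\ge1$ and nonempty Borel spaces $S$, $C$, and $D$ of states, controls, and disturbances. If the control $u$ is applied in the state $x$ at time $t\in\mathbb T$, then a disturbance $w$ is drawn from $p_t(\cdot|x,u)$, and the next state is $f_t(x,u,w)\in S$. The costs are functions $c_t:S\times C\to\mathbb R$ for $t\in\mathbb T$ and $c_N:S\to\mathbb R$.

**Assumption 1** ([1, Assumption 1]).

1. All of the costs take values in a bounded interval $\mathcal Z:=[a,b]$.
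2. $C$ is compact.
3. The functions $f_t$ and $c_t$ and the kernels $p_t$ are all continuous.

This assumption is in force throughout. Neither $S$ nor $D$ has to be compact or locally compact.

## III. Risk-Averse Safety Analysis

An initial state $\mathbf x$ and a policy $\pi$ determine a law $P^\pi_{\mathbf x}$ on trajectories, with expectation $E^\pi_{\mathbf x}$ (Sec. IV-A). For $s\in\mathbb R$, put $h^s(y):=\max\{y-s,0\}$. The CVaR of $Y$ at level $\alpha\in(0,1]$ is defined by the formula of Rockafellar and Uryasev [13],

$$
\mathrm{CVaR}^\pi_{\alpha,\mathbf x}(Y):=\inf_{s\in\mathbb R}\Big(s+\tfrac1\alpha E^\pi_{\mathbf x}\big(h^s(Y)\big)\Big). \tag{2}
$$

**Definition 1** ($\mathcal S^r_\alpha$). The risk-averse safe set with level $\alpha\in(0,1]$ and threshold $r\in\mathbb R$ is $\mathcal S_\alpha^r:=\{\mathbf x\in S:\mathcal J^*_\alpha(\mathbf x)\le r\}$.

Two infima commute, so (1) and (2) give

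$$
\mathcal J^*_\alpha(\mathbf x)=\inf_{s\in\mathbb R}\Big(s+\tfrac1\alpha V^s(\mathbf x)\Big),\qquad V^s(\mathbf x):=\inf_{\pi\in\Pi}E^\pi_{\mathbf x}\big(h^s(Y)\big). \tag{3}
$$

## IV. Characterization of Risk-Averse Safe Sets using One Stochastic Dynamic Program

### A. Construction of an Augmented State Space

Let $\mathbb S:=S\times\mathcal Z$. The augmented state $\mathcal X_t=(X_t,Z_t)$ starts at $(\mathbf x,a)$. Under the control $u$ and the disturbance $w$, it moves from $(x,z)$ to $(f_t(x,u,w),\,z\vee c_t(x,u))$. For a bounded Borel function $\varphi$ on $\mathbb S$, define

$$
(T_t\varphi)(x,z,u):=\int_D\varphi\big(f_t(x,u,w),\,z\vee c_t(x,u)\big)\,p_t(\mathrm dw|x,u). \tag{4}
$$

**Definition 2** ($\Pi$, $\Pi_H$). A policy in $\Pi_H$ is a tuple $(\pi_0,\dots,\pi_{N-1})$, where $\pi_t$ is a Borel stochastic kernel on $C$ given the history $(\mathcal X_0,U_0,\dots,\mathcal X_t)$. It belongs to $\Pi$, the class used in [1], if each $\pi_t$ depends only on $\mathcal X_t$.

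For $\pi\in\Pi_H$, let $P^\pi_{\mathbf x}$ be the resulting law of $(\mathcal X_0,U_0,\dots,\mathcal X_N)$. We use two immediate consequences of its construction (see the Appendix). For $t\in\mathbb T$ and bounded Borel $\varphi$,

$$
E^\pi_{\mathbf x}\big(\varphi(\mathcal X_{t+1})\big)=E^\pi_{\mathbf x}\big((T_t\varphi)(\mathcal X_t,U_t)\big). \tag{5}
$$

Also, $Z_0=a$ and $Z_{t+1}=Z_t\vee c_t(X_t,U_t)$ a.s. No cost is less than $a$, and so

$$
Y=Z_N\vee c_N(X_N)\quad\text{a.s.} \tag{6}
$$

### B. Characterization of Risk-Averse Safe Sets

We begin with the lemma on which the analysis rests.

**Lemma 1** (Minimization). *Let $\mathcal M$ and $K$ be metrizable spaces, with $K$ nonempty and compact, and let $g:\mathcal M\times K\to\mathbb R$ be continuous. Then $g^*(m):=\min_{u\in K}g(m,u)$ is continuous, and there is a Borel map $\kappa:\mathcal M\to K$ with $g(m,\kappa(m))=g^*(m)$ for all $m$.*

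*Proof.* Let $O_1,O_2,\dots$ be a base of open sets for $K$, and put

$$
e(u):=\sum_{j\ge1}10^{-j}I_{O_j}(u).
$$

The function $e$ is l.s.c. Its $j$th decimal digit is $I_{O_j}$, so $e$ is one-to-one. The minimizers of $g(m,\cdot)$ form a nonempty compact set. Let $\kappa(m)$ be the one at which $e$ is least.

Let $m_n\to m$. Every subsequence has a further subsequence along which $\kappa(m_n)$ converges, say to $u$. Along the latter,

$$
g(m,u)=\lim g(m_n,\kappa(m_n))\le\lim g(m_n,\kappa(m))=g^*(m).
$$

Thus $u$ minimizes $g(m,\cdot)$. Along the same subsequence we therefore have

$$
g^*(m_n)\to g^*(m),\qquad e(\kappa(m))\le e(u)\le\liminf e(\kappa(m_n)).
$$

The first subsequence was arbitrary, so $g^*$ is continuous and $e\circ\kappa$ is l.s.c., hence Borel. The $j$th digit of $e\circ\kappa$ is then Borel as well, and it is the indicator of $\kappa^{-1}(O_j)$. Since the sets $O_j$ generate the Borel sigma algebra of $K$, the map $\kappa$ is Borel. ∎

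**Lemma 2** (Integration). *Let $\mathcal M$ and $D$ be metrizable spaces, let $p$ be a continuous stochastic kernel on $D$ given $\mathcal M$, and let $g:\mathcal M\times D\to\mathbb R$ be bounded and continuous. Then $\gamma(m):=\int_Dg(m,w)\,p(\mathrm dw|m)$ is continuous.*

*Proof.* Let $m_n\to m$. The set $K_k:=\{m,m_k,m_{k+1},\dots\}$ is compact, so the bounded function $g_k(w):=\min_{m'\in K_k}g(m',w)$ is continuous by Lemma 1. Since $g(m_n,\cdot)\ge g_k$ for $n\ge k$,

$$
\liminf_n\gamma(m_n)\ge\lim_n\int_Dg_k(w)\,p(\mathrm dw|m_n)=\int_Dg_k(w)\,p(\mathrm dw|m).
$$

As $k\to\infty$, we have $g_k\to g(m,\cdot)$ pointwise and boundedly, so the right side tends to $\gamma(m)$. Applying the same argument to $-g$ gives $\limsup_n\gamma(m_n)\le\gamma(m)$. ∎

Next is the only recursion that we need to analyze. It involves neither $s$ nor $\alpha$.

**Theorem 1** (A single DP). *Let Assumption 1 hold. Define*

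$$
F_N(x,z):=z\vee c_N(x),\qquad F_t(x,z):=\inf_{u\in C}\,(T_tF_{t+1})(x,z,u),\quad t\in\mathbb T. \tag{7}
$$

*Each $F_t:\mathbb S\to\mathcal Z$ is continuous. For each $t\in\mathbb T$, there is a Borel map $\mu_t:\mathbb S\to C$ such that $\mu_t(x,z)$ attains the infimum in (7) for all $(x,z)$.*

*Proof.* $F_N$ is continuous and $\mathcal Z$-valued. If $F_{t+1}$ has these properties, then so does $T_tF_{t+1}$, by Lemma 2 with $\mathcal M=\mathbb S\times C$. Lemma 1 with $\mathcal M=\mathbb S$ and $K=C$ passes them to $F_t$ and provides $\mu_t$. ∎

We can now prove the theorem of Chapman, Fauß, and Smith. Their statement is contained in parts (b) and (c), with "l.s.c." in place of "continuous."

**Theorem 2** (DP on $\mathbb S$; cf. [1, Th. 2]). *Let Assumption 1 hold, and fix $s\in\mathbb R$. Define*

$$
J^s_N(x,z):=h^s(z\vee c_N(x)),\qquad v_t^s:=T_tJ^s_{t+1},\qquad J^s_t(x,z):=\inf_{u\in C}v^s_t(x,z,u),\quad t\in\mathbb T. \tag{8}
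$$

*(a) With $\sigma:=\min\{s,b\}$, we have*

$$
J_t^s(x,z)=F_t(x,z\vee\sigma)-\sigma,\qquad t\in\mathbb T_N,\ (x,z)\in\mathbb S. \tag{9}
$$

*(b) Each $J_t^s$ is continuous, bounded, and nonnegative. For $t\in\mathbb T$, there is a Borel map $\kappa^s_t:\mathbb S\to C$ with $J^s_t(x,z)=v^s_t(x,z,\kappa^s_t(x,z))$ on $\mathbb S$. One choice is $\kappa^s_t(x,z):=\mu_t(x,z\vee\sigma)$.*

*(c) For any such maps, the policy $\pi^s:=(\delta_{\kappa^s_0},\dots,\delta_{\kappa^s_{N-1}})\in\Pi$ satisfies*

$$
J_0^s(\mathbf x,a)=V^s(\mathbf x)=E^{\pi^s}_{\mathbf x}\big(h^s(Y)\big),\qquad\mathbf x\in S. \tag{10}
$$

*Moreover, $V^s$ is unchanged if $\Pi$ is replaced by $\Pi_H$.*

*Proof.* For $y\in\mathcal Z$, we have $y\vee\sigma\in\mathcal Z$ and $h^s(y)=(y\vee\sigma)-\sigma$. This gives (9) for $t=N$. Suppose that (9) holds at time $t+1$. Since $(z\vee c_t)\vee\sigma=(z\vee\sigma)\vee c_t$, the definition (4) yields

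$$
v_t^s(x,z,u)=(T_tF_{t+1})(x,z\vee\sigma,u)-\sigma.
$$

Minimizing over $u$ gives (9) at time $t$ and shows that $\mu_t(x,z\vee\sigma)$ is a minimizer. This proves (a). It also proves (b), by Theorem 1 and because the recursion (8) preserves nonnegativity.

For (c), let $\pi\in\Pi_H$. By (5) and (8),

$$
E^\pi_{\mathbf x}\big(J^s_{t+1}(\mathcal X_{t+1})\big)=E^\pi_{\mathbf x}\big(v^s_t(\mathcal X_t,U_t)\big)\ge E^\pi_{\mathbf x}\big(J^s_t(\mathcal X_t)\big),\qquad t\in\mathbb T. \tag{11}
$$

Equality holds for $\pi=\pi^s$, since then $U_t=\kappa^s_t(\mathcal X_t)$ a.s. Now $\mathcal X_0=(\mathbf x,a)$ a.s., and $J^s_N(\mathcal X_N)=h^s(Y)$ a.s. by (6). Chaining (11) over $t$ gives $E^\pi_{\mathbf x}(h^s(Y))\ge J^s_0(\mathbf x,a)$, with equality for $\pi=\pi^s$. ∎

It remains to minimize over the dual parameter.

**Corollary 1** (Safe sets and optimal policies). *Let Assumption 1 hold. For all $\mathbf x\in S$ and $\alpha\in(0,1]$,*

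$$
\mathcal J^*_\alpha(\mathbf x)=\min_{s\in\mathcal Z}\Big(s+\tfrac1\alpha J_0^s(\mathbf x,a)\Big)=\min_{s\in\mathcal Z}\Big(s+\tfrac1\alpha\big(F_0(\mathbf x,s)-s\big)\Big). \tag{12}
$$

*Hence $\mathcal S^r_\alpha$ consists of the states at which this minimum is at most $r$. The function $(\mathbf x,\alpha)\mapsto\mathcal J_\alpha^*(\mathbf x)$ is continuous, so $\mathcal S^r_\alpha$ is closed in $S$. If $s^*$ attains the minimum in (12), then $\pi^{s^*}$ minimizes $\mathrm{CVaR}^\pi_{\alpha,\mathbf x}(Y)$ over $\Pi_H$.*

*Proof.* By (9) and (10),

$$
V^s(\mathbf x)=J_0^s(\mathbf x,a)=\begin{cases}F_0(\mathbf x,a)-s,& s\le a,\\ F_0(\mathbf x,s)-s,& a\le s\le b,\\ F_0(\mathbf x,b)-b,& s\ge b.\end{cases}
$$

Since $\alpha\le1$, the objective $s+\frac1\alpha V^s(\mathbf x)$ in (3) is nonincreasing for $s\le a$. It is increasing for $s\ge b$. The infimum may therefore be restricted to $\mathcal Z$. Lemma 1 with $\mathcal M=S\times(0,1]$ and $K=\mathcal Z$ gives (12) and the continuity claim. By (2) and (10),

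$$
\mathrm{CVaR}^{\pi^{s^*}}_{\alpha,\mathbf x}(Y)\le s^*+\tfrac1\alpha V^{s^*}(\mathbf x)=\mathcal J^*_\alpha(\mathbf x).
$$

Finally, Theorem 2(c) shows that replacing $\Pi$ by $\Pi_H$ does not change (3). ∎

**Remark 1** (Policy deployment). Given $\mathbf x$ and $\alpha$, choose a minimizer $s^*$ in (12) and set $\zeta_0:=s^*$. At time $t$, apply $u_t=\mu_t(x_t,\zeta_t)$ and update $\zeta_{t+1}:=\zeta_t\vee c_t(x_t,u_t)$. Then $\zeta_t=z_t\vee s^*$, so this procedure implements $\pi^{s^*}$. The risk level affects only the initialization.

## V. Numerical Example

### A. Description of the System

A small example can be solved by hand. Let $N=1$, $S=\mathcal Z=[0,2]$, $C=D=\{0,1\}$, and $c_0(x,u)=c_1(x)=x$. The control $u=0$ moves the state to $1$. The control $u=1$ moves it to $2w$, where $w=1$ with probability $1/4$. With $y:=x\vee z$, the recursion (7) gives

$$
F_0(x,z)=\min\Big\{y\vee1,\ \frac{3y+2}{4}\Big\}.
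$$

We may take $\mu_0(x,z)=1$ for $y<2/3$ and $\mu_0(x,z)=0$ otherwise.

### B. Discussion of the Results

At $\mathbf x=0$, the objective in (12) is piecewise linear with nodes $s=0,\frac23,1,2$. Its values there are $\frac1{2\alpha}$, $\frac23+\frac1{3\alpha}$, $1$, and $2$. Hence $\mathcal J^*_\alpha(0)=\min\{1,\frac1{2\alpha}\}$. For $\alpha>1/2$, we have $s^*=0$, and $\mu_0$ selects the risky control. For $\alpha<1/2$, we have $s^*=1$, and the same law selects the cautious one. The case $\alpha=1/2$ shows that the objective need not be convex in $s$.

In general, (9) shows that $F_t=J^a_t+a$. Thus the single run of the algorithm of [1] with $s=a$ determines the runs for all other values of $s$. We have not repeated the stormwater computations of [1].

## VI. Conclusions

Under Assumption 1, the finite-horizon CVaR problem for a maximum cost is solved by one risk-neutral dynamic program followed by a scalar minimization. Its proof requires one compactness lemma, an integration lemma deduced from it, and one chain of inequalities. The argument uses the continuity of the costs, which [1] also assumes, and it does not address costs that are only semi-continuous.

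## VII. Appendix

We record the construction of $P^\pi_{\mathbf x}$. The Ionescu-Tulcea Theorem [4, Prop. 7.28] concerns Borel spaces $A_1,\dots,A_n$, a probability measure on $A_1$, and, for each $k<n$, a Borel stochastic kernel on $A_{k+1}$ given $A_1\times\dots\times A_k$. It provides a unique probability measure on the product under which the integral of each bounded Borel function equals the corresponding iterated integral.

Let $\tilde q_t(B|x,z,u):=(T_tI_B)(x,z,u)$ for Borel sets $B\subseteq\mathbb S$. This is the transition kernel of [1]. It is continuous by Lemma 2, and hence Borel. Applying the theorem to $\delta_{(\mathbf x,a)},\pi_0,\tilde q_0,\dots,\pi_{N-1},\tilde q_{N-1}$ defines $P^\pi_{\mathbf x}$ on $(\mathbb S\times C)^N\times\mathbb S$.

In the iterated integral of $\varphi(\mathcal X_{t+1})$, the kernels after $\tilde q_t$ integrate to one, and $\tilde q_t$ produces $T_t\varphi$. This is (5). The measure $\tilde q_t(\cdot|x,z,u)$ is concentrated on $S\times\{z\vee c_t(x,u)\}$, so $Z_{t+1}=Z_t\vee c_t(X_t,U_t)$ a.s. In the same way, $U_t=\kappa(\mathcal X_t)$ a.s. whenever $\pi_t=\delta_\kappa$.
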